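\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{The Asymptotic Dimension of Ball, Sphere and $k$-NN Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that intersection graphs of balls in $\RR^d$, and of spheres in $\RR^d$ for $d\ge2$, have asymptotic dimension exactly $d$. The previous upper bounds were $2d+1$ and $2d+2$. The result extends to fat convex bodies and their boundaries, and the upper bound extends to $k$-nearest neighbor graphs. The proof uses multi-scale partitions whose corners are moved according to a Lipschitz function.
\end{abstract}

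\section{Introduction}

Asymptotic dimension, introduced by Gromov \cite{Gromov}, counts the colors needed to break a space into bounded pieces at every scale. An \emph{$r$-component} of a set $U$ in a metric space is a maximal subset whose points are joined by chains in $U$ with steps of length at most $r$. We call $U$ \emph{$(r,D)$-bounded} if all its $r$-components have diameter at most $D$. A class of finite graphs has \emph{asymptotic dimension at most $n$} if for every $r$ there is a $D$ such that every graph in the class, with its shortest-path metric, is a union of $n+1$ sets that are $(r,D)$-bounded.

Planar graphs, which are the contact graphs of disks, have asymptotic dimension $2$ \cite{Bonamy,JL}. In higher dimensions, Dvo\v{r}\'ak and Norin \cite{DN} proved the bound $2d+1$ for intersection graphs of balls in $\RR^d$. Davies, Georgakopoulos, Hatzel and McCarty \cite{DGHM} proved the bound $2d+2$ for spheres. Grids give the lower bound $d$, and both papers leave the exact value open. We determine it.

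\paragraph{Why is the answer not obviously $d$?}
For balls of equal size, $d+1$ shifted grids suffice. When the sizes vary, a ball has $d+1$ parameters, and a path can travel through scales as well as through space. Separating the scales appears to cost one more color. Moreover, a single edge can join balls of arbitrarily different sizes, so the scales cannot be colored independently.

\subsection{From $k$-Nearest Neighbors to Balls}

Our starting point is the work of Ihara Centurion et al.~\cite{poison} on poisoning $k$-nearest neighbor ($k$-NN) classifiers. They take a random partition of space at every scale and let each point select the scale that matches its $k$-NN radius. Because that radius is $1$-Lipschitz, most neighborhoods are not cut.

The same property is available for arbitrary balls. The radius is a $1$-Lipschitz function of the center exactly when no ball lies in the interior of another, and deleting nested balls hardly changes an intersection graph. We use $d+1$ deterministic multi-scale partitions in place of one random partition. The balls that are cut by $d$ of them lie near isolated corners. We move these corners deep into large balls, where the Lipschitz property excludes small ones. This saves the extra color.

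\subsection{Our Results}

For $a\ge2$, an \emph{$a$-fat body} is a compact convex set $B\subset\RR^d$ that contains a ball of radius $\diam(B)/a>0$. Balls are $2$-fat. The \emph{$k$-NN graph} of a set of more than $k$ points joins each point to its $k$ nearest other points, with ties broken arbitrarily.

\begin{theorem}\label{thm:balls}
For all $d\ge1$ and $a\ge2$, the class of intersection graphs of $a$-fat bodies in $\RR^d$ has asymptotic dimension exactly $d$, and so does its subclass of intersection graphs of balls. For every $k$, the class of $k$-NN graphs in $\RR^d$ has asymptotic dimension at most $d$, with equality if $k\ge(2d+1)^d$.
\end{theorem}

Since $k$-NN graphs have bounded degree, it follows that they can be $(d+1)$-colored so that the size of each monochromatic component is bounded in terms of $k$ and $d$.

Nested spheres are not adjacent and cannot be deleted. Nevertheless, the answer is the same.

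\begin{theorem}\label{thm:spheres}
For all $d\ge2$, the class of intersection graphs of spheres in $\RR^d$ has asymptotic dimension exactly $d$. The same holds for boundaries of $a$-fat bodies, for every $a\ge2$.
\end{theorem}

Dvo\v{r}\'ak and Norin work in a more general setting. A metric space has \emph{Nagata dimension at most $n$ with constant $c$} if, for every $r>0$, it is a union of $n+1$ sets that are $(r,cr)$-bounded. A family of nonempty bounded sets is \emph{$f$-space-filling} if, for all $t>0$ and $\alpha\ge1$, every ball of radius $\alpha t$ meets at most $f(\alpha)$ pairwise disjoint members of diameter at least $t$. Their bound for such families is $2n+1$. We obtain the optimal bound here too.

\begin{theorem}\label{thm:nagata}
For all $n,c,f$, the class of intersection graphs of $f$-space-filling families in spaces of Nagata dimension at most $n$ with constant $c$ has asymptotic dimension at most $n+1$. For every $n$, equality holds for some $c$ and $f$.
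\end{theorem}

One might hope to explain Theorem \ref{thm:balls} by a product structure. Dvo\v{r}\'ak, Huynh, Joret, Liu and Wood \cite{notes} conjectured that every $k$-NN graph in $\RR^d$ is a subgraph of the strong product of $d-1$ paths and a graph of treewidth bounded in terms of $k$ and $d$. This is true for $d=2$ \cite{DMW}. A simple variant of our extremal example for Theorem \ref{thm:nagata} shows that it fails for $d\ge3$.

\begin{theorem}\label{thm:product}
For all $d\ge3$, $k\ge13$ and $p,w\ge1$, some $k$-NN graph in $\RR^d$ is not a subgraph of the strong product of $p$ paths and a graph of treewidth at most $w$.
\end{theorem}

\subsection{Related Work}

For $d\ge3$, the bounds of \cite{DN,DGHM} are the best that we know of. For $d=2$, the value for intersection graphs also follows from the theorem that string graphs are quasi-isometric to planar graphs \cite{CCTZ,Davies}.

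The proof in \cite{DN} covers the graph by $n+1$ tree-like sets and spends two colors on each. Our Lemma \ref{lem:multi} is a version of their construction, phrased through the multi-scale partitions of \cite{poison}, which go back to Lee and Naor \cite{LN}. Shifted grids at many scales are also used in approximation schemes for fat objects \cite{Chan,EJS}. The main new steps are Lemma \ref{lem:combine}, which spends one color per tree-like set, and Lemma \ref{lem:critical}, which controls the vertices near corners.

Several other ideas are borrowed. Covering each point twice with one additional set is the Kolmogorov--Ostrand trick; see \cite{BDLM}. Moving corners into holes is modeled on the classical proof that a subset of $\RR^d$ with empty interior has dimension less than $d$ \cite{HW}; see \cite{BCL} for a coarse analogue. In the proof of Theorem \ref{thm:spheres}, the passage to maximal spheres comes from \cite{DGHM}, and the two-colored collars come from \cite{Bonamy}.

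\subsection{Notation}

All graphs are finite and all balls are closed. We write $\dist$ for distance in the graph $G$ under discussion. Diameters and $r$-components of vertex sets refer to $\dist$ unless another graph is named. A \emph{$G$-ball} is a ball for $\dist$. The graph $G^s[U]$ has vertex set $U$ and joins distinct $u,v$ when $\dist(u,v)\le s$. We call $U$ \emph{$(R,w)$-tree-like} if $G^R[U]$ has a tree decomposition in which every bag is covered by at most $w$ $G$-balls of radius $w$.

\subsection{Organization}

Section \ref{sec:partitions} develops multi-scale partitions and proves the upper bound in Theorem \ref{thm:nagata}. Section \ref{sec:coloring} proves the upper bounds in Theorems \ref{thm:balls} and \ref{thm:spheres}. Section \ref{sec:lower} contains all lower bounds and Theorem \ref{thm:product}.

\section{Multi-scale partitions of metric spaces}\label{sec:partitions}

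We need the following known result.

\begin{lemma}[\cite{Bonamy,Hick,NSS}]\label{lem:tw}
For every $w$ there is a $D_w$ with the following property. If a graph $H$ has a tree decomposition whose bags are unions of at most $w$ cliques, then $V(H)$ can be partitioned into two sets that are $(2,D_w)$-bounded in $H$.
\end{lemma}

Indeed, by \cite{Hick,NSS}, a graph with a tree decomposition whose bags are covered by $w$ balls of radius $1$ is quasi-isometric to a graph of bounded treewidth, with all constants depending only on $w$. By \cite{Bonamy}, graphs of bounded treewidth have asymptotic dimension at most $1$.

Let $(M,\rho)$ be a metric space. A \emph{representation} of $G$ assigns to each vertex $v$ a set $B_v\subseteq M$ of finite positive diameter, so that adjacent vertices receive intersecting sets. The converse is not required. The representation is \emph{$f$-thin} if, for all $x\in M$, $t>0$ and $\alpha\ge1$, the set
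\[
\{v:\ \diam(B_v)\ge t,\ B_v\cap\ball(x,\alpha t)\ne\emptyset\}
\]
is covered by at most $f(\alpha)$ $G$-balls of radius $1$. An $f$-space-filling family of sets of positive diameter is an $f$-thin representation of its intersection graph: take as centers a maximal pairwise disjoint subfamily of the displayed set.

Fix an $f$-thin representation and an integer $R\ge1$. For each vertex $v$, choose $x_v\in B_v$ and define its \emph{scale}
\[
\sigma(v)=(R+1)\max\{\diam(B_u):\dist(u,v)\le R\}.
\]

\begin{lemma}\label{lem:scale}
The following hold for all $t>0$, $\alpha\ge1$ and $x\in M$.
\begin{description}
\item{(1)} If $\dist(u,v)\le R$, then $\rho(x_u,x_v)\le\min\{\sigma(u),\sigma(v)\}$.
\item{(2)} If $\sigma(v)>t$, then there is a $u$ with $\dist(u,v)\le R$ such that $\diam(B_u)>t/(R+1)$ and $B_u$ meets $\ball(x_v,t)$.
\item{(3)} The vertices $v$ with $\sigma(v)>t$ and $x_v\in\ball(x,\alpha t)$ are covered by at most $f((\alpha+1)(R+1))$ $G$-balls of radius $R+1$.
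\end{description}
\end{lemma}

\begin{proof}
For (1), a shortest $u$--$v$ path has at most $R+1$ vertices, all within distance $R$ of both ends. Add the diameters of their sets. For (2), follow a shortest path from $v$ to a vertex attaining the maximum in $\sigma(v)$, and let $u$ be the first vertex with $\diam(B_u)>t/(R+1)$. The diameters of the earlier sets sum to at most $t$. For (3), apply thinness to the vertices $u$ given by (2).
\end{proof}

Let $K\ge1$, $\beta\ge6K$ and $t_i=\beta^i$ for $i\in\ZZ$. A vertex $v$ has \emph{level} $i$ if $t_{i-1}<\sigma(v)\le t_i$. Its \emph{margin} is then
\[
\mu(v)=\max\{\sigma(v),\,4Kt_{i-1}\}\le t_i.
\]
A \emph{multi-scale partition} is a sequence $P=(P_i)_{i\in\ZZ}$, where $P_i$ partitions $M$ into clusters of diameter at most $Kt_i$. The partitions need not refine each other. A vertex $v$ of level $i$ is \emph{padded} by $P$ if $\ball(x_v,\mu(v))$ lies in one cluster of $P_i$.

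\begin{lemma}[Multi-scale partition]\label{lem:multi}
The set $U$ of vertices padded by $P$ is $(R,w)$-tree-like, where $w$ depends only on $f,R,K,\beta$.
\end{lemma}

\begin{proof}
Let $H=G^R[U]$, and let $H_i$ be its subgraph induced by the vertices of level at most $i$. We first show by induction that
\begin{equation}\label{eq:component}
\rho(x_u,x_v)\le2Kt_i\quad\text{for all $u,v$ in the same component $C$ of $H_i$.}
\end{equation}
For small $i$ the graph $H_i$ is empty. If $C$ has no vertex of level $i$, it is a component of $H_{i-1}$ and we are done.

Otherwise, consider $u,v\in C$ of level $i$. If they are adjacent in $H$, then $\rho(x_u,x_v)\le\sigma(v)$. If they have neighbors in the same component of $H_{i-1}$, then Lemma \ref{lem:scale}(1) and induction give
\[
\rho(x_u,x_v)\le2t_{i-1}+2Kt_{i-1}\le4Kt_{i-1}.
\]
In both cases $\rho(x_u,x_v)\le\mu(v)$, so $x_u$ and $x_v$ are in the same cluster of $P_i$. As $C$ is connected, a single cluster contains the points of all its level-$i$ vertices. The point of any other vertex of $C$ is within $3Kt_{i-1}$ of one of these. Since $Kt_i+6Kt_{i-1}\le2Kt_i$, we obtain \eqref{eq:component}.

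Now form a forest on the pairs $(i,C)$, where $i$ ranges from the lowest to the highest level and $C$ is a component of $H_i$. The parent of $(i,C)$ is the pair $(i+1,C')$ with $C\subseteq C'$. The bag of $(i,C)$ consists of the level-$i$ vertices of $C$ and all $H$-neighbors of $C$ outside $C$. The latter have level greater than $i$.

Let $v$ have level $i$ and lie in the component $C_v$ of $H_i$. The bag of $(i,C_v)$ contains $v$ and all its neighbors of level at least $i$. If any other bag contains $v$, then its index is less than $i$ and its parent also contains $v$. Hence, after joining the roots, we have a tree decomposition of $H$.

The vertices in the bag of $(i,C)$ have scale greater than $t_{i-1}$. By \eqref{eq:component} and Lemma \ref{lem:scale}(1), their points lie in a ball of radius $3Kt_i=3K\beta t_{i-1}$. Lemma \ref{lem:scale}(3) finishes the proof.
\end{proof}

A tree-like set falls into bounded pieces after a suitable separator is removed. We next show that the separators of several tree-like sets can be chosen to be disjoint.

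\begin{lemma}[One color per tree-like set]\label{lem:combine}
Let $m,r\ge1$ be integers and $R=3^mr$. Suppose that $V(G)=U_1\cup\dots\cup U_m$, where each $U_j$ is $(R,w)$-tree-like. Suppose also that the set $Z$ of vertices lying in exactly one $U_j$ is $(R,D)$-bounded. Then $V(G)$ is a union of $m$ sets that are $(r,D')$-bounded, where $D'$ depends only on $m,r,w,D$.
\end{lemma}

\begin{proof}
Let $s_j=3^{m-j}r$, $F_0=Z$ and $\Delta_0=D$. For $j=1,\dots,m$ we construct $E_j\subseteq U_j\setminus F_{j-1}$ and a bound $\Delta_j$ such that both
\[
U_j\setminus E_j\qquad\text{and}\qquad F_j=F_{j-1}\cup E_j
\]
are $(s_j,\Delta_j)$-bounded. This suffices. A vertex of $Z$ lies in no $E_j$, and any other vertex lies in at least two of the $U_j$ and at most one of the $E_j$. So the sets $U_j\setminus E_j$ cover $V(G)$.

Fix $j$ and write $s=s_j$. Let $N$ be the set of vertices within distance $s$ of $F_{j-1}$. Since $F_{j-1}$ is $(3s,\Delta_{j-1})$-bounded, $N$ is $(s,\Delta_{j-1}+2s)$-bounded. Divide $U_j$ into \emph{parts}: the $s$-components of $U_j\cap N$, which we call \emph{old}, and the singletons of $U_j\setminus N$. Let $H$ be obtained from $G^s[U_j]$ by contracting each part. The old parts form an independent set in $H$.

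The given tree decomposition of $G^R[U_j]$ is also one of $G^s[U_j]$. Parts are connected in the latter graph, so replacing each vertex by its part gives a tree decomposition of $H$. Obtain $H^+$ from $H$ by joining any two parts that share a bag and are at distance at most $2w$ in $G$. The decomposition remains valid for $H^+$, and its bags are unions of at most $w$ cliques. By Lemma \ref{lem:tw}, the parts split into two sets $\mathcal A$ and $\mathcal B$ that are $(2,D_w)$-bounded in $H^+$. Let $E_j$ be the union of the parts in $\mathcal A$ that are not old.

An $s$-component of $E_j$ is connected in $H[\mathcal A]$, so it has diameter at most $D_w$ in $H^+$. An $s$-component of $U_j\setminus E_j$ gives a connected subgraph of $H$ whose parts are old or in $\mathcal B$. No two old parts are adjacent in $H$. Hence this subgraph is a single part, or lies within distance $1$ of one $2$-component of $\mathcal B$ in $H^+$. Its diameter in $H^+$ is therefore at most $D_w+2$.

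Parts have diameter at most $\Delta_{j-1}+2s$ in $G$, and parts adjacent in $H^+$ are at distance at most $s+2w$. Thus $E_j$ and $U_j\setminus E_j$ are $(s,\Delta_j)$-bounded for
\[
\Delta_j=(D_w+3)(\Delta_{j-1}+3s+2w).
\]
Finally, $E_j$ avoids $N$, so no $s$-component of $F_j$ meets both $E_j$ and $F_{j-1}$. Hence $F_j$ is $(s,\Delta_j)$-bounded too.
\end{proof}

For intersection graphs we may always assume that no set contains another. To see this, keep one copy of each inclusion-maximal set, call the resulting intersection graph $G'$, and map each set $v$ to a kept set $\pi(v)$ containing it. Then
\begin{equation}\label{eq:maximal}
\dist_{G'}(\pi(u),\pi(v))\le\dist(u,v)\le\dist_{G'}(\pi(u),\pi(v))+2,
\end{equation}
so the preimage of an $(r,D)$-bounded set is $(r,D+2)$-bounded.

\begin{proof}[Proof of Theorem \ref{thm:nagata}, upper bound]
After the reduction \eqref{eq:maximal}, sets of diameter zero are isolated vertices, and we ignore them. Given an integer $r\ge1$, set $m=n+2$, $R=3^mr$, $K=8c+8$ and $\beta=6K$.

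Fix $i$ and write $t=t_i$. Cover $M$ by $(8t,8ct)$-bounded sets $A_1,\dots,A_{n+1}$. The sets $A_j'=\bigcup_{x\in A_j}\ball(x,3t)$ are $(2t,(8c+6)t)$-bounded. Let $A'_{n+2}$ consist of the points that lie in exactly one of them. Such a point lies in the corresponding $A_j$, and two such points at distance at most $2t$ have the same index $j$. So $A'_{n+2}$ is $(2t,8ct)$-bounded. Every point of $M$ lies in at least two of $A'_1,\dots,A'_{n+2}$.

For each $2t$-component $C$ of $A_j'$, make $\bigcup_{x\in C}\ball(x,t)$ a cluster of $P_i^j$. These clusters are disjoint and have diameter at most $Kt$. Complete $P_i^j$ with singletons.

A vertex of level $i$ has margin at most $t_i$, so it is padded by at least two of the multi-scale partitions $P^1,\dots,P^m$. Apply Lemma \ref{lem:multi}, and then Lemma \ref{lem:combine} with $Z=\emptyset$.
\end{proof}

\section{Coloring Euclidean intersection graphs}\label{sec:coloring}

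Let $G$ have an $f$-thin representation by $a$-fat bodies in $\RR^d$ in which \emph{no body lies in the interior of another}. Fix an integer $r\ge1$ and set
\[
R=3^{d+1}r,\qquad \lambda=a(R+1),\qquad q=4d,\qquad
K=96\,q\lambda\,d(d+1),\qquad \beta=5qK\lambda .
\]
Scales, levels and margins are as in Section \ref{sec:partitions}. For $y\in\RR^d$, let
\[
\gamma(y)=\max_v\ \inf\{\|y-z\|:z\notin B_v\}.
\]
This is the radius of the largest ball around $y$ that lies in a body, or $0$ if there is none. It takes the place of the $k$-NN radius.

\begin{lemma}\label{lem:gamma}
The function $\gamma$ is $1$-Lipschitz, and every vertex $v$ satisfies the following.
\begin{description}
\item{(1)} $\gamma(x_v)\le\sigma(v)$.
\item{(2)} If $\sigma(v)>t>0$, then some $y\in\ball(x_v,2t)$ has $\gamma(y)\ge t/\lambda$.
\end{description}
\end{lemma}

\begin{proof}
The function is a maximum of distance functions, so it is $1$-Lipschitz. If (1) failed, then $B_v\subseteq\ball(x_v,\sigma(v))$ would lie in the interior of a body.

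For (2), take $u$ from Lemma \ref{lem:scale}(2) and a point $p\in B_u\cap\ball(x_v,t)$. Shrink $B_u$ towards $p$ until its diameter is $t/(R+1)$. The result lies in $B_u\cap\ball(x_v,2t)$ by convexity, and it contains a ball of radius $t/\lambda$.
\end{proof}

\subsection{The main coloring algorithm}

Let $g_i=48q\lambda t_i$. The points of $g_i\ZZ^d$ are the \emph{corners of level $i$}. Corners of different levels are regarded as distinct.

\begin{description}
\item{\textbf{Step 1.}} Give each corner $z$ of level $i$ a type and a new position $z'$, using the first rule that applies.
\begin{itemize}
\item \emph{Type 1.} If some $y\in\ball(z,g_i/4)$ has $\gamma(y)>qt_i$, let $z'=y$.
\item \emph{Type 2.} If some $y\in\ball(z,g_i/8)$ has $\gamma(y)>4qKt_{i-1}$, let $z'=y$.
\item \emph{Type 3.} Let $z'=z$.
\end{itemize}
Extend these moves to $\RR^d$ by
\[
\Psi_i(y)=y+\sum_{z\in g_i\ZZ^d}\max\Bigl\{0,\,1-\frac{2\|y-z\|}{g_i}\Bigr\}\,(z'-z).
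\]

\item{\textbf{Step 2.}} For $j=1,\dots,d+1$, cut $\RR^d$ into half-open cubes along the hyperplanes on which some coordinate belongs to $g_i(j+(d+1)\ZZ)$. Let $P_i^j$ consist of the images of these cubes under $\Psi_i$. Let $U_j$ be the set of vertices padded by $P^j=(P_i^j)_{i\in\ZZ}$.

\item{\textbf{Step 3.}} Apply Lemma \ref{lem:combine} to $U_1,\dots,U_{d+1}$.
\end{description}

Each term of the sum in $\Psi_i$ is $\frac12$-Lipschitz, and the supports of the terms are balls with disjoint interiors. Subdividing a segment at the boundaries of these balls shows that the sum is $\frac12$-Lipschitz. So $\Psi_i$ is a $\frac32$-Lipschitz bijection, its inverse is $2$-Lipschitz, and $\Psi_i(z)=z'$. In particular, $P_i^j$ is a partition into clusters of diameter at most $\frac32\sqrt d\,(d+1)g_i\le Kt_i$.

To justify Step 3, let $Z$ be the set of vertices lying in exactly one $U_j$.

\begin{lemma}\label{lem:corner}
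The sets $U_j$ cover $V(G)$. Every $v\in Z$ of level $i$ can be assigned a corner $z$ of level $i$ with
\begin{equation}\label{eq:corner}
\|x_v-z'\|\le(q-1)\mu(v)\qquad\text{and}\qquad\gamma(z')\le q\mu(v).
\end{equation}
This corner is not of type 1. If $u,v\in Z$ have level $i$ and $\|x_u-x_v\|\le t_i$, then they are assigned the same corner.
\end{lemma}

\begin{proof}
Let $v$ have level $i$, and let $y=\Psi_i^{-1}(x_v)$. If $v\notin U_j$, then some coordinate of $y$ is within $2\mu(v)$ of $g_i(j+(d+1)\ZZ)$. Since $4\mu(v)<g_i$, each coordinate accounts for at most one index $j$. So $v$ misses at most $d$ of the sets $U_j$.

If it misses exactly $d$, then every coordinate of $y$ is within $2\mu(v)$ of $g_i\ZZ$. Thus $\|y-z\|\le2\sqrt d\,\mu(v)$ for some corner $z$, and
\[
\|x_v-z'\|\le3\sqrt d\,\mu(v)\le(q-1)\mu(v).
\]
By Lemma \ref{lem:gamma}, $\gamma(z')\le\sigma(v)+\|x_v-z'\|\le q\mu(v)\le qt_i$, which rules out type 1.

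The last assertion holds because the new positions of distinct corners of level $i$ are at distance at least $g_i/2>2qt_i$.
\end{proof}

\begin{lemma}\label{lem:critical}
The set $Z$ is $(R,D)$-bounded, where $D$ depends only on $f,d,a,r$.
\end{lemma}

\begin{proof}
Let $u,v\in Z$ with $\dist(u,v)\le R$, and let $v$ have level $i$ and corner $z$. By Lemma \ref{lem:scale}(1), $\|x_u-x_v\|\le t_i$. If $u$ also has level $i$, then it has the same corner. Suppose that $u$ has a higher level. We claim that
\begin{equation}\label{eq:types}
\text{$z$ has type 2, while the corner of $u$ has type 3 and level $i+1$.}
\end{equation}
By \eqref{eq:corner}, $\|x_u-z'\|\le qt_i$. Since $\sigma(u)>t_i$, Lemma \ref{lem:gamma}(2) gives a point $y$ with
\[
\|y-z'\|\le(q+2)t_i\le g_i/8,\qquad \gamma(y)\ge t_i/\lambda=5qKt_{i-1}.
\]
If $z$ had type 3, then $z'=z$, and $y$ would satisfy the rule for type 2. Type 1 is excluded by Lemma \ref{lem:corner}. So $z$ has type 2, and $\|z'-z\|\le g_i/8$.

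Suppose next that $\sigma(u)>2q\lambda t_i$. Then Lemma \ref{lem:gamma}(2) gives a point $y$ with
\[
\|y-z\|\le4q\lambda t_i+qt_i+g_i/8\le g_i/4,\qquad\gamma(y)\ge2qt_i.
\]
This would give $z$ type 1. Hence $\sigma(u)\le2q\lambda t_i\le4Kt_i\le t_{i+1}$. It follows that $u$ has level $i+1$ and margin $4Kt_i$. By \eqref{eq:corner}, the value of $\gamma$ at the new position of its corner is at most $4qKt_i$. That corner therefore has neither type 1 nor type 2, which proves \eqref{eq:types}.

Call two distinct corners \emph{linked} if they are assigned to vertices of $Z$ at distance at most $R$. By \eqref{eq:types}, every link joins a type 2 corner of some level $i$ to a type 3 corner of level $i+1$. A type 2 corner $z$ has at most one link. Indeed, the vertices $u$ of level $i+1$ that witness its links all satisfy $\|x_u-z'\|\le qt_i$. As $2qt_i\le t_{i+1}$, they share a corner by Lemma \ref{lem:corner}.

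Thus the corners of an $R$-component $C$ of $Z$ form a single corner of some level $i$, or a star with center of level $i+1$ and leaves of level $i$. In either case, the vertices of $C$ have scale greater than $t_{i-1}$, and their points lie in a ball of radius $3qt_{i+1}=3q\beta^2t_{i-1}$. By Lemma \ref{lem:scale}(3), $C$ is covered by a bounded number $w'$ of $G$-balls of radius $R+1$. Since $C$ is connected by steps of length at most $R$, its diameter is at most $w'(3R+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balls}, upper bounds]
By Lemmas \ref{lem:multi}, \ref{lem:corner} and \ref{lem:critical}, Lemma \ref{lem:combine} applies with $m=d+1$. So the algorithm covers $V(G)$ by $d+1$ sets that are $(r,D')$-bounded, with $D'$ depending only on $f,d,a,r$. It remains to supply the representations.

For intersection graphs, remove nested bodies using \eqref{eq:maximal}. By shrinking as in Lemma \ref{lem:gamma}, an $a$-fat body of diameter at least $t$ that meets $\ball(x,\alpha t)$ contains a ball of radius $t/a$ inside $\ball(x,(\alpha+1)t)$. Comparing volumes shows that the family is $f$-space-filling with $f(\alpha)=(a(\alpha+1))^d$.

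For a $k$-NN graph, let $B_x$ be the ball centered at $x$ that passes through its $k$-th nearest other point. Adjacent points have intersecting balls. The radius is $1$-Lipschitz in $x$ \cite[Lemma 3]{poison}, so no ball lies in the interior of another.

Every point $y$ lies in $O_d(k)$ of these balls, by the usual cone argument \cite{MTTV}. Cover $\RR^d$ by $O_d(1)$ cones with apex $y$ and angular diameter less than $\pi/3$. Among the centers $x\ne y$ in one cone with $y\in B_x$, the farthest from $y$ has all the others in the interior of its ball, so there are at most $k$. The volume comparison now bounds the number of all balls of diameter at least $t$ that meet $\ball(x,\alpha t)$ by $O_d(k(\alpha+1)^d)$. Hence the representation is thin.
\end{proof}

\subsection{Coloring spheres: decomposing nested bodies}

Now let $d\ge2$, and let $G$ be the intersection graph of the boundaries $\partial B_v$ of $a$-fat bodies. These boundaries are connected. If two bodies meet and their boundaries do not, then one body lies in the interior of the other.

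For $Y\subseteq V(G)$, let $\Max(Y)$ be the set of vertices whose bodies are inclusion-maximal within $Y$. Then $G[\Max(Y)]$ is the intersection graph of those bodies. Let $N(Y)$ be the set of vertices outside $Y$ that have a neighbor in $Y$.

\begin{lemma}\label{lem:cross}
Let $v\in Y$, and let $u$ be a vertex such that $\partial B_u$ meets $B_v$. Then every path from $u$ to $\Max(Y)$ contains $v$ or a neighbor of $v$.
\end{lemma}

\begin{proof}
The union of the boundaries along the path is connected and meets $B_v$. If it lay in the interior of $B_v$, then so would the last body, by convexity. This contradicts maximality. Hence the union meets $\partial B_v$.
\end{proof}

Fix an integer $r\ge1$ and let $\ell=2r+1$. We define a rooted forest of connected vertex sets, called \emph{branches}. The roots are the components of $G$. The \emph{core} of a branch $Y$ is
\[
\{v\in Y:\dist(v,\Max(Y))\le\ell\}.
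\]
The children of $Y$ are the components of $G[Y]$ after its core is deleted. Cores are nonempty, so the process ends, and the cores partition $V(G)$.

\begin{lemma}\label{lem:branch}
For every branch $Y$, each vertex of $N(Y)$ has a neighbor in $\Max(Y)$. For every child $Y'$ of $Y$, there is a vertex $\tau(Y')\in\Max(Y)$ within distance $\ell+1$ of all vertices of $N(Y')$.
\end{lemma}

\begin{proof}
The first assertion is vacuous for roots. Assume it for $Y$, and let $Y'$ be a child. Choose $\tau=\tau(Y')\in\Max(Y)$ whose body contains some body of $Y'$. The union of the boundaries of $Y'$ is connected and avoids $\partial B_\tau$, so it lies in $B_\tau$.

Let $u\in N(Y')$, with a neighbor $v\in Y'$. Then $\dist(u,\Max(Y))\ge\ell>1$, so $u\notin N(Y)$. Thus $u$ belongs to $Y$, and hence to its core. Take a path $Q$ of length $\ell$ from $u$ to $\Max(Y)$. Since $\partial B_u$ meets $\partial B_v\subseteq B_\tau$, Lemma \ref{lem:cross} gives $\dist(u,\tau)\le\ell+1$.

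Next choose $v^*\in\Max(Y')$ with $B_v\subseteq B_{v^*}$. By Lemma \ref{lem:cross}, applied to $v^*\in Y$, some vertex of $Q$ is within distance $1$ of $v^*$. As $\dist(v^*,\Max(Y))>\ell$, this vertex can only be $u$. This proves the first assertion for $Y'$.
\end{proof}

In particular, $\diam(N(Y))\le2\ell+2$ for every branch. The \emph{outer collar} of $Y$ consists of the vertices $v\in Y$ with $\dist(v,N(Y))\le r$. The \emph{inner collar} consists of those with $r<\dist(v,N(Y))\le2r$. Both collars lie in the core of $Y$ by Lemma \ref{lem:branch}, and both are empty for roots.

\subsection{The coloring algorithm for spheres}

Let $b=r+\ell+1$ and $s=r+2b$.

\begin{description}
\item{\textbf{Step 1.}} For each branch $Y$, use Theorem \ref{thm:balls} to find a $(d+1)$-coloring $\chi_Y$ of $\Max(Y)$ whose classes are $(s,D_1)$-bounded in $G[\Max(Y)]$. Here $D_1$ depends only on $d,a,r$.
\item{\textbf{Step 2.}} For each child $Y'$ of a branch $Y$, give the outer collar of $Y'$ the color $\chi_Y(\tau(Y'))$. Give its inner collar any one different color.
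\item{\textbf{Step 3.}} Give every remaining vertex in the core of a branch $Y$ the $\chi_Y$-color of a nearest vertex of $\Max(Y)$.
\end{description}

\begin{proof}[Proof of Theorem \ref{thm:spheres}, upper bound]
We first show that the classes of $\chi_Y$ are bounded in $G$ as well. Let $u,v\in\Max(Y)$ be joined by a path of length at most $s$. If the path stays in $Y$, replacing each body by a maximal body containing it shows that $u$ and $v$ are within distance $s$ in $G[\Max(Y)]$. Otherwise, both are within distance $s$ of $N(Y)$. So if an $s$-component of a class in $G$ unites several $s$-components in $G[\Max(Y)]$, then each of these comes within distance $s$ of $N(Y)$. The classes are therefore $(s,D_2)$-bounded in $G$, with $D_2=2D_1+2s+2\ell+2$.

Now consider the final coloring, and let $C$ be an $r$-component of a color class. For a branch $Y$, let $Y^\circ$ be $Y$ without its outer collar. If $u\in Y^\circ$, $v\notin Y^\circ$ and $\dist(u,v)\le r$, then $v$ is in the outer collar of $Y$ and $u$ is in its inner collar, so their colors differ. Thus $C$ is contained in, or disjoint from, each $Y^\circ$.

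Let $Y$ be the deepest branch with $C\subseteq Y^\circ$. Every vertex of $C$ is in the inner collar of $Y$, or is a core vertex of $Y$ colored in Step 3, or is in the outer collar of a child of $Y$. In the last two cases, it took its color from a vertex of $\Max(Y)$ within distance $b$. Hence a chain in $C$ with steps of length at most $r$ that avoids the inner collar yields a chain in one class of $\chi_Y$ with steps of length at most $s$. Its ends are thus at distance at most $D_2+2b$. The inner collar has diameter at most $4r+2\ell+2$. We conclude that
\[
\diam(C)\le2(D_2+2b+r)+4r+2\ell+2.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

Lebesgue's covering theorem \cite{HW} states that if finitely many closed sets cover a box in $\RR^m$ and no point lies in more than $m$ of them, then one of them meets two opposite faces. Suppose that finitely many bodies cover the box and their intersection graph is colored with $m$ colors. The unions of the monochromatic components cover each point at most $m$ times. So some monochromatic component meets two opposite faces.

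\begin{proof}[Proof of Theorems \ref{thm:balls} and \ref{thm:spheres}, lower bounds]
The balls of radius $\sqrt d/2$ centered at $\{0,\dots,h\}^d$ cover $[0,h]^d$. Hence every $d$-coloring of their intersection graph has a monochromatic component of diameter $\Omega_d(h)$, for large $h$. For $d\ge2$, congruent spheres meet exactly when their balls do, so the same graphs are intersection graphs of spheres.

If $k\ge(2d+1)^d$ and $h\ge k$, then the $k$-NN graph of $\{0,\dots,h\}^d$ contains this intersection graph, and its edges have Euclidean length at most $k$. The same component therefore has diameter $\Omega_d(h/k)$ in the $k$-NN graph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nagata}, lower bound]
Let $M=\RR^n\times\{1,2,4,\dots\}\subset\RR^{n+1}$. A step of length at most $r$ can change the last coordinate only between values that are at most $2r$. Pulling back covers of $\RR^n$, which has Nagata dimension $n$, shows that $M$ has Nagata dimension at most $n$.

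Tile $[0,4^h]^n\times[1,2^h]$ by the cubes $Q\times[2^i,2^{i+1}]$, where $0\le i<h$ and $Q$ is a closed dyadic cube of side $2^i$. Tiles that meet opposite faces are at distance at least $h-1$ in the intersection graph. By Lebesgue's theorem, these graphs form a class of asymptotic dimension at least $n+1$.

Two tiles meet exactly when their intersections with $M$ meet. The tiles are fat bodies, so these intersections form an $f$-space-filling family in $M$, with $f$ depending only on $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
In $\RR^3\subseteq\RR^d$, take layers $i=0,\dots,h$, where layer $i$ consists of the points
\[
(2^ix,\ 2^iy,\ 2^{i+1}),\qquad x,y\in\{0,\dots,2^{h-i}-1\}.
\]
The ball of radius $\frac54\cdot2^i$ around a point of layer $i$ contains at most four other points of layer $i$, at most nine points of layer $i-1$, and no further points. For $k\ge13$, all of these are adjacent to the center.

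Thus layer $0$ contains a $2^h\times2^h$ grid, and the $k$-NN graph has treewidth at least $2^h$. Also, each point of layer $i-1$ is within $\sqrt{3/2}\cdot2^i<\frac54\cdot2^i$ of a point of layer $i$. So the graph has radius at most $h$.

An embedding into the strong product then uses at most $2h+1$ vertices of each of the $p$ paths. This bounds the treewidth by $(w+1)(2h+1)^p$, which is less than $2^h$ for large $h$.
\end{proof}

\section{Conclusion}

Sets of arbitrary sizes can raise the asymptotic dimension of a space-filling family by one above the Nagata dimension of its space, and by no more. For fat convex bodies in $\RR^d$ and their boundaries there is no increase at all. We have made no attempt to optimize the diameter bound as a function of $r$, and we leave open how fast it must grow when only $d+1$ colors are allowed.

\begin{thebibliography}{99}
\small
\bibitem{BCL} T.~Banakh, O.~Chervak, and N.~Lyaskovska. Asymptotic dimension and small subsets in locally compact topological groups. \emph{Geom. Dedicata}, 169, 2014.
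\bibitem{Bonamy} M.~Bonamy, N.~Bousquet, L.~Esperet, C.~Groenland, C.-H.~Liu, F.~Pirot, and A.~Scott. Asymptotic dimension of minor-closed families and Assouad--Nagata dimension of surfaces. \emph{J. Eur. Math. Soc.}, 26, 2024.
\bibitem{BDLM} N.~Brodskiy, J.~Dydak, M.~Levin, and A.~Mitra. A Hurewicz theorem for the Assouad--Nagata dimension. \emph{J. London Math. Soc.}, 77, 2008.
\bibitem{Chan} T.~M.~Chan. Polynomial-time approximation schemes for packing and piercing fat objects. \emph{J. Algorithms}, 46, 2003.
\bibitem{CCTZ} H.-C.~Chang, J.~Conroy, Z.~Tan, and D.~W.~Zheng. $O(1)$-distortion planar emulators for string graphs. arXiv preprint, 2025.
\bibitem{Davies} J.~Davies. String graphs are quasi-isometric to planar graphs. arXiv preprint, 2025.
\bibitem{DGHM} J.~Davies, A.~Georgakopoulos, M.~Hatzel, and R.~McCarty. Strongly sublinear separators and bounded asymptotic dimension for sphere intersection graphs. In \emph{SoCG}, 2025.
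\bibitem{DMW} V.~Dujmovi\'c, P.~Morin, and D.~R.~Wood. Graph product structure for non-minor-closed classes. \emph{J. Combin. Theory Ser. B}, 162, 2023.
\bibitem{notes} Z.~Dvo\v{r}\'ak, T.~Huynh, G.~Joret, C.-H.~Liu, and D.~R.~Wood. Notes on graph product structure theory. In \emph{2019--20 MATRIX Annals}. Springer, 2021.
\bibitem{DN} Z.~Dvo\v{r}\'ak and S.~Norin. Asymptotic dimension of intersection graphs. \emph{European J. Combin.}; arXiv preprint, 2022.
\bibitem{EJS} T.~Erlebach, K.~Jansen, and E.~Seidel. Polynomial-time approximation schemes for geometric intersection graphs. \emph{SIAM J. Comput.}, 34, 2005.
\bibitem{Gromov} M.~Gromov. Asymptotic invariants of infinite groups. In \emph{Geometric Group Theory}, volume 2. Cambridge University Press, 1993.
\bibitem{Hick} R.~Hickingbotham. Graphs quasi-isometric to graphs with bounded treewidth. arXiv preprint, 2025.
\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
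\bibitem{poison} D.~Ihara Centurion, K.~Chubarian, B.~Fan, F.~Sgherzi, T.~S.~Radhakrishnan, A.~Sidiropoulos, and A.~Straight. Geometric algorithms for $k$-NN poisoning. arXiv preprint, 2023.
\bibitem{JL} M.~J{\o}rgensen and U.~Lang. Geodesic spaces of low Nagata dimension. \emph{Ann. Fenn. Math.}, 47, 2022.
\bibitem{LN} J.~R.~Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160, 2005.
\bibitem{MTTV} G.~L.~Miller, S.-H.~Teng, W.~Thurston, and S.~A.~Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM}, 44, 1997.
\bibitem{NSS} T.~Nguyen, A.~Scott, and P.~Seymour. Coarse tree-width. arXiv preprint, 2025.
\end{thebibliography}

\end{document}
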